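\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\dd}{\widetilde d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lv}{\mathcal L}
\newcommand{\R}{\mathbb R}

\title{Meta-Reweighting with Noisy Labels over the Whole Training Run:\\ Filtering Times and Convergence Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta-reweighting uses a small clean subset to decide how much each noisily labelled example should count. For wide networks, Zhang, Holtz, Mishne and Cloninger (2025) described its trajectory in three phases. They assume that the sign of every tangent-kernel entry reveals whether two inputs share a class, and they give no guarantee in the last phase. We analyze the same algorithm for all time and without the sign assumption. (i) The weights first polarize according to a kernel mean classifier, and a large constant reweighting step size is enough. (ii) The network then follows the gradient flow of the \emph{squared hinge} loss on the retained examples. This flow gives lower and upper bounds on the filtering time, and a criterion for filtering to last forever. The criterion holds for a high-dimensional mixture, even when most labels are wrong. (iii) The parameters and the weights always converge, and the clean-subset loss is almost monotone. If the clean subset belongs to the training set, its residual tends to zero at fixed width and step size. Examples show that the earlier residual bound fails without an extra hypothesis, and that a filtered label can later be memorized. The main tool is a finite-length theorem for wide networks trained with arbitrary sample weights.
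\end{abstract}

\section{Introduction}

An over-parameterized network can fit any labelling of its training inputs \citep{zhang2017}, so it will fit annotation errors unless something prevents it. One common remedy is to keep a small set of trusted examples and to learn a weight for each training example by differentiating the trusted loss through a training step \citep{ren2018,shu2019}. The hope is that mislabelled examples receive weight zero and keep it.

General optimization theory does not say whether this happens. Stationarity guarantees \citep{ren2018,shu2019} do not identify the learned weights. The wide-network theory of reweighting due to \citet{zhai2023} requires every weight to have a positive limit, which excludes filtering.

The closest result is Theorem~1 of \citet{zhang2025}. Let $\eta$ be the classifier step size, $\alpha=\Omega(1/\eta)$ the reweighting step size, and $\dd$ the width. Suppose that the tangent kernel is positive on all same-class pairs and negative on all other pairs. Their theorem states that the weights polarize correctly, that the noisy weights then stay at zero until the clean-subset residual is $O(\eta+\dd^{-1/4})$, and that nothing is guaranteed afterwards. Three problems remain. The sign assumption cannot hold for two classes of normalized inputs (Proposition~\ref{prop:positive}). The proof of the residual bound uses an assumption on the trajectory that is absent from the statement. Finally, the behavior after filtering is unknown, including whether the algorithm converges.

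In this work we address all three, for the same algorithm, architecture and loss. Our contributions are as follows.
\begin{itemize}
\item \textbf{Learning dynamics for all time.} Theorem~\ref{thm:main} replaces the sign assumption by a non-degeneracy condition and $\alpha=\Omega(1/\eta)$ by $\alpha=\Omega(1)$. It identifies the trajectory during filtering, bounds the filtering time from both sides, and proves convergence afterwards. It makes no assumption on the network's trajectory.
\item \textbf{Arbitrary sample weights.} Theorem~\ref{thm:lazy} shows that a wide network travels a bounded distance, and stays within $O(\dd^{-1/2})$ of its kernel model forever, under \emph{every} sequence of weights in $[0,1]$. This removes the assumption on the weights from the approximation theorem of \citet{zhai2023}, at any finite set of inputs.
\item \textbf{Permanent filtering and its limits.} Filtering never ends for a two-class mixture with the network's actual kernel (Proposition~\ref{prop:mixture}), or for a label-signed surrogate (Proposition~\ref{prop:surrogate}). On other data it ends at a residual of constant size, and a wrong label can be memorized (Propositions~\ref{prop:ex1} and~\ref{prop:ex2}).
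\end{itemize}

\subsection{Notations}
Inputs lie in $\{x\in\R^d:\|x\|\le\sqrt d\}$, which contains the unit ball used by \citet{zhang2025}. The training set is $\{(x_i,y_i)\}_{i=1}^n$, with inputs $X$, observed labels $Y\in\{\pm1\}^n$ and true labels $y_i^*\in\{\pm1\}$. Sample $i$ is \emph{clean} if $y_i=y_i^*$ and \emph{noisy} otherwise. The correctly labelled \emph{clean subset} $\{(x_j^v,y_j^v)\}_{j=1}^m$ may be held out or may be part of the training set. We fix a finite set $Z$ that contains all these inputs and any test inputs of interest, and write $\|f\|_Z=\max_{x\in Z}|f(x)|$. Unmarked norms are Euclidean or operator norms, and $a_+=\max(a,0)$.

For a network $f_\theta$, put $u(\theta)=f_\theta(X)-Y$ and $l_i(\theta)=\frac12u^i(\theta)^2$, and let $J(\theta)$ be the matrix with columns $\nabla f_\theta(x_i)$. The clean-subset residual is $u^v(\theta)$, and $\Lv(\theta)=\frac12\|u^v(\theta)\|^2$. A subscript $t$ means evaluation at $\theta_t$. Positive constants $c,C$ may depend on the activation, the depth and the data. They never depend on the step sizes, the width or the iteration.

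\section{Background and Meta Reweighting Framework}
\label{sec:framework}
We study the look-ahead scheme of \citet{ren2018} in the form given by \citet[Equations~1 and~2]{zhang2025}. All weights start at $w_0^i=\frac12$.

\noindent\textbf{Pseudo update step.} For $w\in[0,1]^n$ let
\[
\widehat\theta_t(w)=\theta_t-\eta\sum_{i=1}^n w^i\nabla l_i(\theta_t),\qquad \widehat\theta_t:=\widehat\theta_t(w_t).
\]

\noindent\textbf{Reweighting parameter update.} The weights take one gradient step of size $\alpha$ on $w\mapsto\Lv(\widehat\theta_t(w))$ and are clipped to $[0,1]$. By the chain rule this is exactly
\begin{equation}\label{eq:w}
w_{t+1}^i=\Pi_{[0,1]}\big(w_t^i+\alpha\eta\,r_t^i g_t^i\big),
\end{equation}
where the \emph{margin deficit} $r_t^i$ and the \emph{score} $g_t^i$ are
\begin{equation}\label{eq:rg}
r_t^i=1-y_if_t(x_i),\qquad
g_t^i=y_i\sum_{j=1}^m\big\langle\nabla f_{\theta_t}(x_i),\nabla f_{\widehat\theta_t}(x_j^v)\big\rangle\big(y_j^v-f_{\widehat\theta_t}(x_j^v)\big).
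\end{equation}

\noindent\textbf{Classifier parameter update.} With $W_t=\operatorname{diag}(w_t)$,
\begin{equation}\label{eq:theta}
\theta_{t+1}=\widehat\theta_t(w_{t+1})=\theta_t-\eta J(\theta_t)W_{t+1}u_t .
\end{equation}
Our error terms depend on the step sizes through
\[
\eps:=\eta+1/\alpha .
\]
In the regime $\alpha=\Omega(1/\eta)$ we have $\eps=O(\eta)$.

\section{Theoretical Analysis}
\label{sec:theory}
The network has $L\ge1$ hidden layers:
\[
h^{l+1}=\frac{A^l}{\sqrt{d_l}}x^l+b^l,\qquad x^{l+1}=\sigma(h^{l+1}),\qquad x^0=x,\quad d_0=d,\quad f_\theta(x)=h^{L+1}.
\]
All layers are trained. The entries of $A^l,b^l$ start as independent standard Gaussians for $l<L$, and $A^L,b^L$ start at zero. Hence $f_0=0$.

\begin{assumption}\label{as:act}
The activation $\sigma$ is differentiable, and $\sigma$ and $\dot\sigma$ are Lipschitz.
\end{assumption}

\noindent\textbf{Wide neural networks.} The tangent kernel at initialization converges to $K=\Sigma^{L+1}$ (Lemma~\ref{lem:net}), where
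\[
\Sigma^1(x,x')=1+\frac{\langle x,x'\rangle}{d},\qquad
\Sigma^{l+1}(x,x')=1+\mathbb E_{h\sim\mathcal N(0,\Sigma^l)}\big[\sigma(h(x))\sigma(h(x'))\big].
\]
Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $\bm K=K(X,X)$.

\begin{assumption}\label{as:net}
$d_1=\dots=d_L=\dd$ and $\lambda>0$.
\end{assumption}

For a function $f$ on $Z$, the kernel versions of the quantities in (\ref{eq:rg}) are
\[
r^i[f]=1-y_if(x_i),\qquad g^i[f]=y_i\sum_{j=1}^mK(x_i,x_j^v)\big(y_j^v-f(x_j^v)\big).
\]

\begin{assumption}\label{as:nondeg}
$\gamma:=\frac1m\min_i|g^i[0]|>0$.
\end{assumption}

This only says that no training input lies on the decision boundary of the \emph{kernel mean classifier} $x\mapsto\sum_jy_j^vK(x,x_j^v)$. We call $S=\{i:g^i[0]>0\}$ the \emph{retained set}. It is the set of clean samples if and only if this classifier predicts $y_i^*$ at every $x_i$. For comparison, the sign assumption of \citet{zhang2025}, written for the limiting kernel, is
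\begin{equation}\label{eq:sign}
y^*(x)\,y^*(x')\,K(x,x')\ge\gamma_0>0\quad\text{for all training and clean-subset inputs }x,x'.
\end{equation}
It implies Assumption~\ref{as:nondeg} with $\gamma\ge\gamma_0$, and it implies that $S$ is the set of clean samples.

\subsection{Learning Dynamics}
The filtering phase is governed by the \emph{hinge flow}
\begin{equation}\label{eq:flow}
\bar f_0=0,\qquad \frac{d}{ds}\bar f_s=\sum_{i\in S}\big(1-y_i\bar f_s(x_i)\big)_+\,y_i\,K(\cdot,x_i).
\end{equation}
This is the kernel gradient flow of the squared hinge loss on $S$. It converges exponentially fast to a limit $\bar f_\infty$; see (\ref{eq:tail}). Define the \emph{filtering margin}
\[
\mu(s)=\min\Big\{\min_{i\in S}g^i[\bar f_s],\ \min_{i\notin S}\big(-r^i[\bar f_s]\,g^i[\bar f_s]\big)\Big\},\qquad s\in[0,\infty].
\]
It is continuous, it depends only on the kernel and the data, and $\mu(0)=m\gamma>0$.

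\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:act}--\ref{as:nondeg} hold, and fix $\delta\in(0,1)$ and $\tau\in(0,\infty]$. There are $\eps_0,C,D>0$, which may also depend on $\delta$ and $\tau$, with the following property. If $\dd\ge D$, then with probability at least $1-\delta$ over the initialization, the statements below hold for all step sizes with $\eps\le\eps_0$.
\begin{enumerate}
\item \emph{(Early phase)} Let $T_1=\lceil(m\alpha\eta\gamma)^{-1}\rceil$. For $0\le t\le T_1$, the weight $w_t^i$ is nondecreasing if $i\in S$ and nonincreasing if $i\notin S$. Moreover $w_{T_1}^i=\mathbf 1\{i\in S\}$.

\item \emph{(Filtering phase)} Let $T_2\le\infty$ be the supremum of the times $T\ge T_1$ such that $w_t^i=0$ for all $i\notin S$ and $T_1\le t\le T$.
\begin{enumerate}
\item If $\mu>0$ on $[0,\tau]$, then $T_2\ge\tau/\eta$ and
\[
\sup_{t\le\tau/\eta}\|f_t-\bar f_{\eta t}\|_Z\le C\Big(\sqrt{\eps\log(1/\eps)}+\dd^{-1/2}\Big).
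\]
When $\tau=\infty$, filtering is therefore permanent. In that case also $\lim_ty_if_t(x_i)\ge1$ for all $i\in S$.
\item Let $\tau<\infty$. Suppose that $g^i[\bar f_s]>0$ for all $i\in S$ and $s\le\tau$, and that $r^k[\bar f_\tau]g^k[\bar f_\tau]>0$ for some $k\notin S$. Then $T_2\le\tau/\eta$.
\item Suppose that (\ref{eq:sign}) holds, and let $o_t=\sum_j\big(y_j^vf_t(x_j^v)-1\big)_+$ be the overshoot on the clean subset. Then
\[
T_2\ge\inf\big\{t:\ \|u_t^v\|_1\le C(o_t+\eps)\big\}.
\]
\end{enumerate}

\item \emph{(Post-filtering phase)} Whether or not $T_2$ is finite, the following hold.
\begin{enumerate}
\item The pair $(\theta_t,w_t)$ converges to a limit $(\theta_\infty,w_\infty)$, at which $r_\infty^ig_\infty^i\le0$ for all $i$. For each $i$, either $f_\infty(x_i)=y_i$ or $\sum_tw_t^i<\infty$.
\item $\Lv(\theta_t)\le\Lv(\theta_s)+C\eps$ for all $0\le s\le t$.
\item If the clean subset consists of $m$ of the $n$ training pairs, then
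\[
\Lv(\theta_t)\le\frac m2\Big(1-\frac{\eta\lambda}2\Big)^t+C\eps
\qquad\text{and}\qquad
\sum_{t\ge0}\Lv(\theta_t)\le\frac C\eta .
\]
In particular $u_t^v\to0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Since $\mu(0)>0$, filtering always lasts $\Omega(1/\eta)$ steps. Suppose that $\mu$ first vanishes at a finite time $\tau_*$, that the scores in $S$ are still positive there, and that $r^kg^k$ changes sign there for some $k\notin S$. Then parts 2(a) and 2(b) match, and $\eta T_2\to\tau_*$ in probability as $\eps\to0$ and $\dd\to\infty$.

\noindent\textbf{Comparison with \citet{zhang2025}.} Part~1 contains their early phase, and shows that correctness of the kernel mean classifier is both necessary and sufficient for correct polarization. To reach the residual $O(\eta+\dd^{-1/4})$, their proof adds an assumption (Assumption~5 in their appendix) that expands the clean-subset residuals in decaying exponentials and forbids sign changes once they are small. If the residuals do tend to zero without changing sign, then $o_t=0$. Part~2(c) then gives filtering down to a residual $O(\eta)$ in their step-size regime, with no width term. Section~\ref{sec:examples} shows that the overshoot term cannot be removed. Parts 2(a), 2(b) and 3 have no counterpart in their theorem.

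The proof, in Appendix~\ref{app:main}, rests on the following fact about reweighted training in general.

\begin{theorem}\label{thm:lazy}
Let Assumptions~\ref{as:act} and~\ref{as:net} hold and fix $\delta\in(0,1)$. For all sufficiently large $\dd$, with probability at least $1-\delta$, the following holds simultaneously for all $\eta\le1/\Lambda$ and all sequences $(w_t)$ in $[0,1]^n$. The iterates (\ref{eq:theta}) satisfy
\[
\sum_{t\ge0}\|\theta_{t+1}-\theta_t\|\le C,\qquad
\sum_{t\ge0}\eta\|W_{t+1}u_t\|\le C,\qquad
\sup_{t\ge0}\|f_t-f_t^{\rm lin}\|_Z\le C_\delta\,\dd^{-1/2},
\]
where $f_0^{\rm lin}=0$ and $f_{t+1}^{\rm lin}=f_t^{\rm lin}-\eta K(\cdot,X)W_{t+1}(f_t^{\rm lin}(X)-Y)$.
\end{theorem}

The usual lazy-training argument sums a geometrically decaying residual. Here the residual need not decay, because weights may vanish or oscillate. We use an induction on the number of samples instead.

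Theorem~\ref{thm:lazy} also explains the hinge. While $g_t^i>0$, update (\ref{eq:w}) pushes $w_t^i$ towards $1$ when the margin of sample $i$ is below $1$, and towards $0$ when it is above $1$. The margins have bounded total variation, so a summation by parts shows that the weights rarely lag behind this rule. The effective force $w_{t+1}^ir_t^i$ is thus close to $(r_t^i)_+$. For part~3, the quantity $\Lv(\theta_t)+\|w_t\|^2/(2\alpha)$ decreases up to an error controlled by the length of the trajectory.

\subsection{Data Distributions with Permanent Filtering}
\noindent\textbf{Positive kernel values.} For this architecture, removing the sign assumption is more than a matter of generality.

\begin{proposition}\label{prop:positive}
If $\|x\|=\|x'\|$, or if $\sigma\ge0$, then $K(x,x')\ge1$. Hence (\ref{eq:sign}) fails whenever two classes are present and either the inputs have a common norm or $\sigma\ge0$.
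\end{proposition}

Positive kernels cause no difficulty for Theorem~\ref{thm:main}. For example, suppose that the clean subset is balanced and that all same-class kernel values exceed all cross-class values, as in the shifted condition of \citet[Assumption~4]{zhang2025}. Then Assumption~\ref{as:nondeg} holds and $S$ is the set of clean samples.

\noindent\textbf{A two-class mixture.} Let $\sigma$ be non-constant. On the sphere of radius $\sqrt d$ we have $K(x,x')=k(\langle x,x'\rangle/d)$, where $k$ is strictly increasing and does not depend on $d$ (Appendix~\ref{app:props}). Fix $\nu\in(0,1)$ and a unit vector $e$. Generate each point of $Z$ from its true label by
\[
x=\sqrt d\,\big(\nu y^*e+\sqrt{1-\nu^2}\,\xi\big),
\]
with independent vectors $\xi$ uniform on the unit sphere of $e^\perp$. Put $P=k(\nu^2)$ and $Q=k(-\nu^2)$, so that $P>Q\ge1$.

\begin{proposition}\label{prop:mixture}
Fix all true and observed labels, and let the clean subset be balanced and held out. Let $n_+,n_-\ge1$ be the numbers of clean training samples in the two classes, and suppose that
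\begin{equation}\label{eq:balance}
\frac{\max(n_+,n_-)}{\min(n_+,n_-)}<\frac{2P^2}{P^2+Q^2}.
\end{equation}
With probability tending to one as $d\to\infty$, we have $\lambda>0$, Assumption~\ref{as:nondeg} holds, $S$ is the set of clean samples, $\mu>0$ on $[0,\infty]$, and $y^*(x)\bar f_\infty(x)>0$ for all $x\in Z$.
\end{proposition}

For small $\eps$ and large width, Theorem~\ref{thm:main} therefore keeps every noisy weight at exactly zero for all $t\ge T_1$. The limiting network predicts the true label on all of $Z$, including the mislabelled inputs. The number of noisy samples is unrestricted, and the right side of (\ref{eq:balance}) is a constant larger than one.

\section{Revisiting the Label-Signed Surrogate}
\citet{zhang2025} propose a cheaper algorithm in which labels replace the residuals in the weight update. For two classes and tangent features, and without their centering and row shifting, this idea gives
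\begin{equation}\label{eq:surrogate}
w_{t+1}^i=\Pi_{[0,1]}\Big(w_t^i+\alpha\eta\,y_i\sum_{j=1}^my_j^v\big\langle\nabla f_{\theta_t}(x_i),\nabla f_{\theta_t}(x_j^v)\big\rangle\Big).
\end{equation}
This direction is insensitive to overshoot. Theorem~\ref{thm:lazy} yields a guarantee for it that needs no condition on $\mu$.

\begin{proposition}\label{prop:surrogate}
In the setting of Theorem~\ref{thm:main}, replace (\ref{eq:w}) by (\ref{eq:surrogate}). Then $w_t^i=\mathbf 1\{i\in S\}$ for all $t\ge T_1$, the network converges, and
\[
\big\|f_\infty-K(\cdot,X_S)\bm K_{SS}^{-1}Y_S\big\|_Z\le C\big(\eps+\dd^{-1/2}\big).
\]
\end{proposition}

\section{Examples}
\label{sec:examples}
We return to the original update (\ref{eq:w}). Both examples have one hidden layer and inputs in the unit disc of $\R^2$. All true labels are $+1$ and all kernel values are positive, so the stated hypotheses of \citet[Theorem~1]{zhang2025} hold. The conclusions hold with probability at least $1-\delta$ once $\eps$ is small and $\dd$ is large. The proofs are in Appendix~\ref{app:examples}.

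\begin{proposition}\label{prop:ex1}
There is an instance with $n=3$ and one noisy sample, whose clean subset consists of the two clean training samples, such that $c\le\eta T_2\le C$ and $\|u_t^v\|_\infty\ge c$ for all $t\le T_2$.
\end{proposition}

Here $u_t^v\to0$ by part~3(c) of Theorem~\ref{thm:main}, but filtering stops while the residual is still of constant size. So the term $o_t$ in part~2(c) is needed.

\begin{proposition}\label{prop:ex2}
There is an instance with $n=3$, one noisy sample $(x_3,y_3)$ and two held-out clean points, such that $3\notin S$, $T_2\ge c/\eta$,
\[
\inf_{t\ge0}\|u_t^v\|_\infty\ge\tfrac14,\qquad\text{and}\qquad y_3f_\infty(x_3)\ge1 .
\]
\end{proposition}

In this instance the noisy sample is filtered for $\Omega(1/\eta)$ steps, and the network nevertheless ends up predicting the wrong label with full margin. The proof also gives a balanced two-class version with a positive kernel. Either proposition shows that item~2 of \citet[Theorem~1]{zhang2025} is false under its stated hypotheses alone.

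\section{Conclusions}
In a wide network, meta-reweighting selects samples with a kernel mean classifier, trains on them with the squared hinge loss while the filtering margin is positive, and converges in all cases. Both permanent filtering and eventual memorization occur.

Our results concern binary labels, the squared loss and full-batch updates. The constants are not optimized: the one in Lemma~\ref{lem:length}, which enters the width and step-size requirements, is $\exp(O(n^2\log(2n\Lambda/\lambda)))/\Lambda$. If the first zero of $\mu$ is tangential or is caused by a retained sample, we obtain only a lower bound on $T_2$.

\appendix
\section{Previous Studies}
\subsection{Theory of Reweighting under Label Noise}
\paragraph{Meta-reweighting.} The three-phase picture, the kernel form of the weight update and the early-phase argument are due to \citet{zhang2025}. \citet{ren2018} prove descent of the validation loss for a scheme that recomputes the weights from zero at every step. In (\ref{eq:w}) the weights carry over between steps, and part~3(b) of Theorem~\ref{thm:main} is the corresponding statement. \citet{ivanova2023} study warm-started reweighting on the simplex with a strongly convex inner problem, and find that fast weight updates lead to sparse weights. \citet{driss2026} give stylized results on globally optimal data weights, without analyzing the iterates.

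\paragraph{Other defenses.} Wide networks can also be protected from label noise by early stopping on clustered data \citep{li2020} or by explicit regularization \citep{hu2020}. Proposition~\ref{prop:mixture} uses neither.

\subsection{Wide Networks and Projection Methods}
\paragraph{Linearization.} The kernel description of wide networks goes back to \citet{jacot2018} and \citet{lee2019}. \citet{zhai2023} start the last weight matrix at zero and prove a time-uniform error $O(\dd^{-1/4})$ for weights with positive limits. They remark that the exponent can be brought arbitrarily close to $1/2$. Our Lemma~\ref{lem:net} is a variant of their Jacobian estimate. For general weights, the error bound in \citet[Theorem~2]{zhang2025} grows exponentially with $t$.

\paragraph{Finite length.} \citet{gunturk2019} bound the length of trajectories of relaxed projections onto finitely many subspaces. The projections are applied one at a time, with relaxation parameters bounded away from $0$ and $2$. Their theorem suggested Lemma~\ref{lem:length}, which treats simultaneous and arbitrarily small steps for independent hyperplanes. Boundedness of related products under summable perturbations is studied by \citet{reem2026}.

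\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:lazy}}
\label{app:main}
\subsection{Training with Arbitrary Weights}

\begin{lemma}\label{lem:net}
Fix $R>0$ and $\delta\in(0,1)$, and let $\mathcal B$ be the closed ball of radius $R$ around $\theta_0$. There is a constant $C_{R,\delta}$ such that, for all large $\dd$, the following holds with probability at least $1-\delta$ and with $\zeta=C_{R,\delta}\dd^{-1/2}$. For all $x,x'\in Z$ and $\theta,\theta'\in\mathcal B$,
\[
\|\nabla f_\theta(x)-\nabla f_{\theta'}(x)\|\le\zeta\|\theta-\theta'\|,\qquad
\big|\langle\nabla f_\theta(x),\nabla f_{\theta'}(x')\rangle-K(x,x')\big|\le\zeta .
\]
\end{lemma}

\begin{proof}
In this proof constants may depend on $R$. A standard Gaussian $p\times q$ matrix has norm at most $\sqrt p+\sqrt q+a$ with probability at least $1-e^{-a^2/2}$. So with probability tending to one, $\|A^l\|,\|b^l\|\le4\dd^{1/2}$ for all $l<L$ throughout $\mathcal B$. Also $\|A^L\|\le R$ on $\mathcal B$. Since $\|x^0\|\le\sqrt{d_0}$ and $\sigma$ is Lipschitz, induction gives $\|x^l\|\le C\sqrt{d_l}$ for $l\le L$.

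Write $\Delta$ for the difference between the values at $\theta$ and $\theta'$. We have $\Delta x^0=0$ and $\|\Delta h^{l+1}\|\le C\|\Delta\theta\|+4\|\Delta x^l\|$ for $l<L$. Hence $\|\Delta h^l\|,\|\Delta x^l\|\le C\|\Delta\theta\|$ for $l\le L$. The vectors $s^l=\partial f/\partial h^l$ satisfy $s^{L+1}=1$ and
\[
s^l=\dd^{-1/2}\,\dot\sigma(h^l)\odot (A^l)^\top s^{l+1}\qquad(1\le l\le L).
\]
Use $\|A^L\|\le R$, the boundedness of $\dot\sigma$, and $\|\Delta\dot\sigma(h^l)\|_\infty\le C\|\Delta\theta\|$. Downward induction gives $\|s^l\|\le C\dd^{-1/2}$ and $\|\Delta s^l\|\le C\dd^{-1/2}\|\Delta\theta\|$ for $l\le L$. The blocks of $\nabla f_\theta(x)$ are $s^{l+1}(x^l)^\top/\sqrt{d_l}$ and $s^{l+1}$ for $0\le l\le L$. Each is bounded by $C$ and is $C\dd^{-1/2}$-Lipschitz. This proves the first claim and reduces the second to $\theta=\theta'=\theta_0$.

At $\theta_0$ put $\widehat\Sigma^1=\Sigma^1$ and $\widehat\Sigma^{l+1}(x,x')=1+\langle\sigma(h^l(x)),\sigma(h^l(x'))\rangle/\dd$. As $A^L=0$, the tangent kernel at $\theta_0$ is $\widehat\Sigma^{L+1}$. Given the earlier layers, the $\dd$ coordinates of $h^l$ are independent $\mathcal N(0,\widehat\Sigma^l)$ vectors indexed by $Z$. Thus $\widehat\Sigma^{l+1}$ has conditional mean $\Psi(\widehat\Sigma^l)$, where $\Psi$ is the map that takes $\Sigma^l$ to $\Sigma^{l+1}$. Its entries have conditional variance $O(1/\dd)$ when $\widehat\Sigma^l$ is bounded.

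The map $\Psi$ is Lipschitz on bounded sets of covariance matrices. To see this, apply the Gaussian interpolation formula
\[
\frac d{da}\mathbb E_{\mathcal N(0,\Sigma+aH)}F=\frac12\sum_{p,q}H_{pq}\,\mathbb E_{\mathcal N(0,\Sigma+aH)}\partial_p\partial_qF
\]
to mollifications of $F(z,z')=\sigma(z)\sigma(z')$, whose second derivatives are uniformly $O(1+|z|+|z'|)$. Chebyshev's inequality and induction on $l$ now bound $\widehat\Sigma^{L+1}-K$ on $Z\times Z$ by $C_\delta\dd^{-1/2}$, with probability at least $1-\delta/2$.
\end{proof}

\begin{lemma}\label{lem:length}
Given $0<\lambda\le\Lambda$, there are constants $P_1\le P_2\le\cdots$ with the following property. Let $G$ be a symmetric $k\times k$ matrix with spectrum in $[\lambda,\Lambda]$, let each $D_t$ be diagonal with entries in $[0,1/\Lambda]$, and let $u_{t+1}=(I-GD_t)u_t+e_t$. Then for every $T$,
\[
\sum_{t<T}\|D_tu_t\|\le P_k\Big(\|u_0\|+\sum_{t<T}\|e_t\|\Big).
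\]
Moreover, $I-GD_t$ is nonexpansive in the norm $|u|_*=(u^\top G^{-1}u)^{1/2}$.
\end{lemma}

\begin{proof}
Replacing $G$ by $G/\Lambda$ and $D_t$ by $\Lambda D_t$, we may assume $\Lambda=1$. Then $\|u\|^2\le|u|_*^2\le\|u\|^2/\lambda$. We argue by induction on $k$, with $P_0=0$. The solution is the sum of the unperturbed solutions started from $u_0$ at time $0$ and from each $e_t$ at time $t+1$. So in dimension $k$ it suffices to treat $e_t\equiv0$.

Put $q_t=u_t^\top D_tu_t$ and $V_t=|u_t|_*^2$. Since $D_tGD_t\preceq D_t$, every vector $\bar u$ satisfies
\begin{equation}\label{eq:fejer}
|u_{t+1}-\bar u|_*^2\le|u_t-\bar u|_*^2-2(u_t-\bar u)^\top D_tu_t+q_t .
\end{equation}
Taking $\bar u=0$ gives $V_{t+1}\le V_t-q_t$, which proves nonexpansiveness. We now split time into epochs. In each epoch some coordinates stay large, and the induction hypothesis controls the others.

\emph{Definition of an epoch.} Suppose that an epoch starts at time $s$ and that $u_s\ne0$; otherwise the trajectory has stopped. Let $B=4\sqrt{k/\lambda}$. The $k$ open intervals $(B^{-j}\|u_s\|_\infty,B^{1-j}\|u_s\|_\infty)$, $1\le j\le k$, are disjoint and together contain $|u_s^i|$ for at most $k-1$ indices $i$. So there is $a\ge B^{-k}\|u_s\|_\infty$ such that each coordinate is either \emph{small}, meaning $|u_s^i|\le a$, or \emph{large}, meaning $|u_s^i|\ge Ba$, and at least one is large. Let $\bar u$ be $u_s$ with its small coordinates set to zero, and let $E=ka^2/\lambda$. Then
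\[
|u_s-\bar u|_*^2\le E,\qquad E\ge B^{-2k}V_s,\qquad 4E=(Ba/2)^2 .
\]
The next epoch starts at the first time $s'>s$ with $\sum_{t=s}^{s'-1}q_t>E$. If there is no such time, put $s'=\infty$.

\emph{Large coordinates stay large.} We claim that for $s\le t<s'$,
\begin{equation}\label{eq:stay}
|u_t-\bar u|_*^2\le E+3\sum_{p=s}^{t-1}q_p\le(Ba/2)^2 .
\end{equation}
The second inequality holds by the choice of $s'$, and the first holds at $t=s$. If (\ref{eq:stay}) holds at $t$, each large coordinate satisfies $|u_t^i-\bar u^i|\le Ba/2\le|u_t^i|$. Each small coordinate satisfies $|u_t^i-\bar u^i|=|u_t^i|$. Hence $|(u_t-\bar u)^\top D_tu_t|\le q_t$, and (\ref{eq:fejer}) gives the first inequality at $t+1$.

\emph{Length of an epoch.} We have shown that the large coordinates exceed $a$ in absolute value for $s\le t<s'$. Therefore
\[
\sum_{s\le t<s'}\|(D_tu_t)^{\rm large}\|\le\frac1a\sum_{s\le t<s'}q_t\le\frac{V_s}a\le B^k\sqrt{k/\lambda}\,\sqrt{V_s}.
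\]
The small coordinates obey a recursion of the same type in dimension less than $k$. Its matrix is a principal submatrix of $G$, and its perturbation has norm at most $\|(D_tu_t)^{\rm large}\|$. The induction hypothesis gives
\[
\sum_{s\le t<s'}\|D_tu_t\|\le\Big(P_{k-1}+(1+P_{k-1})B^k\sqrt{k/\lambda}\Big)\sqrt{V_s}.
\]
If $s'<\infty$, then $V_{s'}\le V_s-E\le(1-B^{-2k})V_s$. Summing the geometric series over the epochs completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lazy}]
Put
\[
M=\sqrt{\Lambda+1},\qquad N=2P_n\sqrt n,\qquad U=\sqrt n+M^2N,\qquad R=M(N+U/\Lambda).
\]
Work on the event of Lemma~\ref{lem:net}, with $\dd$ so large that $n\zeta\le\min\{1,\lambda/2,1/(2P_n)\}$. Then $\|J(\theta)\|\le M$ on $\mathcal B$. Let $v_t=\eta W_{t+1}u_t$, so that $\theta_{t+1}-\theta_t=-J(\theta_t)v_t$. If $\theta_t,\theta_{t+1}\in\mathcal B$, integrating $\nabla f$ along the segment between them gives
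\begin{equation}\label{eq:step}
|f_{t+1}(x)-f_t(x)+K(x,X)v_t|\le\sqrt n\,\zeta\|v_t\|\qquad(x\in Z).
\end{equation}
In particular,
\begin{equation}\label{eq:ustep}
u_{t+1}=u_t-\bm Kv_t+e_t,\qquad\|e_t\|\le n\zeta\|v_t\|.
\end{equation}

We show by induction that $\theta_0,\dots,\theta_T\in\mathcal B$ and $N_T:=\sum_{t<T}\|v_t\|\le N$. If this holds at $T$, then $\|\theta_T-\theta_0\|\le MN$ and $\|u_T\|\le U$. For every $w\in[0,1]^n$ it follows that $\|\widehat\theta_T(w)-\theta_T\|\le\eta MU$, so $\widehat\theta_T(w)\in\mathcal B$. In particular $\theta_{T+1}\in\mathcal B$. Lemma~\ref{lem:length}, applied to (\ref{eq:ustep}) with $D_t=\eta W_{t+1}$, gives
\[
N_{T+1}\le P_n(\sqrt n+n\zeta N_{T+1})\le\tfrac12N+\tfrac12N_{T+1}.
\]
This closes the induction and proves the first two bounds.

The difference $p_t=f_t(X)-f_t^{\rm lin}(X)$ satisfies $p_0=0$ and $p_{t+1}=(I-\bm KD_t)p_t+e_t$. Lemma~\ref{lem:length} gives $\sum_t\|D_tp_t\|\le P_nn\zeta N$. By (\ref{eq:step}), for $x\in Z$,
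\[
|f_t(x)-f_t^{\rm lin}(x)|\le\|K(x,X)\|\sum_s\|D_sp_s\|+\sqrt n\,\zeta N\le C\zeta .\qedhere
\]
\end{proof}

From now on we work on the event of this proof and take $\eps$ and $\zeta$ small. We record its consequences. All $r_t^i$ and $g_t^i$ are bounded by $C$, and
\begin{gather}
\|v_t\|+\|\widehat\theta_t-\theta_t\|+\|f_{t+1}-f_t\|_Z\le C\eta,\qquad\sum_t\|f_{t+1}-f_t\|_Z\le C,\label{eq:basic}\\
|g_t^i-g^i[f_t]|\le C(\eta+\zeta),\qquad\|f_t-K(\cdot,X)\bm K^{-1}f_t(X)\|_Z\le C\zeta.\label{eq:approx}
\end{gather}
The last bound comes from summing (\ref{eq:step}). We can also restart Lemma~\ref{lem:length} at time $s$ on any set $I$ of coordinates. By (\ref{eq:ustep}), the perturbation then has norm at most $\Lambda\|v_t^{I^c}\|+n\zeta\|v_t\|$. Absorbing the second term with $P_nn\zeta\le\frac12$, we get
\begin{equation}\label{eq:restart}
\sum_{s\le t<T}\|v_t\|\le C\Big(\|u_s^I\|+\sum_{s\le t<T}\|v_t^{I^c}\|\Big)\qquad(s\le T).
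\end{equation}

\subsection{Early Phase}
\label{app:early}
We have $\eta T_1\le\eta+1/(m\alpha\gamma)\le C\eps$. By (\ref{eq:basic}), $\|f_t\|_Z\le C\eps$ for $t\le T_1$. By (\ref{eq:approx}), both $g_t^i$ and $r_t^ig_t^i$ are then within $C(\eps+\zeta)\le m\gamma/2$ of $g^i[0]$. So before clipping, each step of (\ref{eq:w}) moves $w_t^i$ by at least $\alpha\eta m\gamma/2$, upwards if $i\in S$ and downwards otherwise. Since $T_1\alpha\eta m\gamma/2\ge\frac12$, part~1 follows.\qed

\subsection{Filtering Phase}
Define $\varphi:\R^n\to\R^n$ by $\varphi(z)^i=\mathbf 1\{i\in S\}\,y_i(1-y_iz^i)_+$. The vector $\bar z_s=\bar f_s(X)$ solves $\frac d{ds}\bar z_s=\bm K\varphi(\bar z_s)$, and $\bar f_s=K(\cdot,X)\bm K^{-1}\bar z_s$. Along this flow, $\frac d{ds}\frac12\|\varphi\|^2=-\varphi^\top\bm K\varphi\le-\lambda\|\varphi\|^2$. Hence $\bar z_\infty$ exists, and
\begin{equation}\label{eq:tail}
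\|\varphi(\bar z_s)\|\le\sqrt n\,e^{-\lambda s},\qquad
\|\bar z_s-\bar z_\infty\|\le\int_s^\infty\|\bm K\varphi(\bar z_a)\|\,da\le\frac{\Lambda\sqrt n}{\lambda}e^{-\lambda s}.
\end{equation}

Let $0<\varrho\le\min(1,m\gamma/2)$. Call an integer $T\ge T_1$ \emph{$\varrho$-admissible} if
\[
g_t^i\ge\varrho\quad(i\in S,\ 0\le t<T)\qquad\text{and}\qquad w_t^i=0\quad(i\notin S,\ T_1\le t\le T).
\]
By Appendix~\ref{app:early}, $T_1$ is $\varrho$-admissible.

\begin{lemma}\label{lem:track}
There are constants $c,C$, independent of $\varrho$ and $T$, with the following property. Let $\kappa=\eta+1/(\alpha\varrho)$. If $\kappa,\zeta\le c$ and $T$ is $\varrho$-admissible, then
\[
\max_{t\le T}\|f_t-\bar f_{\eta t}\|_Z\le C\Gamma,\qquad\Gamma:=\sqrt{\kappa\log(1/\kappa)}+\zeta .
\]
\end{lemma}

\begin{proof}
Put $z_t=f_t(X)$. By (\ref{eq:approx}) it suffices to bound $\|z_t-\bar z_{\eta t}\|$. Let $F(z)=z+\eta\bm K\varphi(z)$. Since $u_t^i=-y_ir_t^i$, equation (\ref{eq:ustep}) becomes
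\[
z_{t+1}=F(z_t)+\bm K\xi_t+e_t,\qquad
\xi_t^i=\eta y_i\big(w_{t+1}^ir_t^i-\mathbf 1\{i\in S\}(r_t^i)_+\big).
\]

\emph{Step 1: the lag $\xi_t$ is small.} For $i\notin S$, admissibility gives
\begin{equation}\label{eq:rejected}
\sum_{t<T}|\xi_t^i|=\sum_{t<T}|v_t^i|\le C\eta T_1\le C\kappa .
\end{equation}
Now fix $i\in S$, drop the superscript, and let $t<T$. Since $g_t>0$, we have $r_t(w_{t+1}-w_t)\ge0$. If $\xi_t\neq0$, then either $r_t>0$ and $w_{t+1}<1$, or $r_t<0$ and $w_{t+1}>0$. In both cases the clipping in (\ref{eq:w}) is inactive, so
\begin{equation}\label{eq:lag}
|\xi_t|\le\eta|r_t|\le\frac{|w_{t+1}-w_t|}{\alpha\varrho}\qquad\text{whenever }\xi_t\ne0 .
\end{equation}
Summation by parts and (\ref{eq:basic}) now give
\begin{equation}\label{eq:lag2}
\sum_{t<T}\xi_t^2\le\frac{\eta}{\alpha\varrho}\sum_{t<T}r_t(w_{t+1}-w_t)
\le\frac{\eta}{\alpha\varrho}\Big(2\sup_t|r_t|+\sum_t|r_{t+1}-r_t|\Big)\le C\eta\kappa .
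\end{equation}

\emph{Step 2: times up to $t_0=\lceil\log(1/\kappa)/(\lambda\eta)\rceil$.} Each $\varphi(z)^i$ is a nonincreasing $1$-Lipschitz function of $z^i$. So $F(z)-F(z')=(I-\bm KD)(z-z')$ for a diagonal matrix $D$ with entries in $[0,\eta]$. By Lemma~\ref{lem:length}, $F$ is nonexpansive in $|\cdot|_*$. The discretization errors of the flow satisfy
\[
\sum_t\|\bar z_{\eta(t+1)}-F(\bar z_{\eta t})\|\le\Lambda\eta\int_0^\infty\|\bm K\varphi(\bar z_s)\|\,ds\le C\eta .
\]
Also $\sum_t\|e_t\|\le C\zeta$. By (\ref{eq:rejected}), (\ref{eq:lag2}) and the Cauchy--Schwarz inequality, for $t\le\min(T,t_0)$,
\[
\|z_t-\bar z_{\eta t}\|\le C\Big(\eta+\zeta+\sum_{s<t}\|\xi_s\|\Big)\le C\big(\kappa+\zeta+\sqrt{\eta t_0\kappa}\big)\le C\Gamma .
\]

\emph{Step 3: later times.} Suppose $T>t_0$. By (\ref{eq:tail}), $\|\bar z_s-\bar z_\infty\|\le C\kappa$ for $s\ge\eta t_0$. So it suffices to bound $\|z_t-\bar z_\infty\|$ for $t_0\le t\le T$, and this quantity is at most $C\Gamma$ at $t=t_0$. Since $\varphi(\bar z_\infty)=0$, the set $S$ splits into
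\[
I=\{i\in S:r^i[\bar f_\infty]=0\},\qquad I'=\{i\in S:r^i[\bar f_\infty]<0\}.
\]
We have $\|u_{t_0}^I\|\le C\Gamma$. Let $t_0\le t\le T$, and assume inductively that $r_s^i<0$ for all $i\in I'$ and $t_0\le s<t$. For such $i$ and $s$, the weight $w_s^i$ does not increase and $|v_s^i|=|\xi_s^i|$. Hence (\ref{eq:lag}) telescopes to $\sum_{t_0\le s<t}|v_s^i|\le1/(\alpha\varrho)\le\kappa$. Together with (\ref{eq:rejected}) and (\ref{eq:restart}), this gives $\sum_{t_0\le s<t}\|v_s\|\le C\Gamma$. Therefore $\|z_t-\bar z_\infty\|\le C'\Gamma$, with $C'$ independent of $t$. Choose $c$ so small that $C'\Gamma<|r^i[\bar f_\infty]|$ for all $i\in I'$. Then $r_t^i<0$ for $i\in I'$, and the induction continues.
\end{proof}

\begin{proof}[Proof of part 2(a)]
Let $\mu_0=\min_{[0,\tau]}\mu>0$ and $\varrho=\min(1,\mu_0/2)$. Then $\eps\le\kappa\le\eps/\varrho$. Suppose that $T\le\tau/\eta$ is $\varrho$-admissible. By Lemma~\ref{lem:track} and (\ref{eq:approx}), $g_T^i$ and $r_T^ig_T^i$ are within $C\Gamma$ of their values at $\bar f_{\eta T}$. For small $\eps$ and $\zeta$ we have $C\Gamma\le\mu_0/2$. So $g_T^i\ge\varrho$ for $i\in S$. For $i\notin S$ we get $r_T^ig_T^i<0$, hence $w_{T+1}^i=0$. Thus $T+1$ is $\varrho$-admissible. Induction from $T_1$ gives $T_2\ge\tau/\eta$, and Lemma~\ref{lem:track} gives the error bound.

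If $\tau=\infty$, then $g_\infty^i\ge\varrho$ for $i\in S$. Part~3(a), whose proof below does not use part~2, then gives $r_\infty^i\le0$.
\end{proof}

\begin{proof}[Proof of part 2(b)]
Let $\varrho$ be the minimum of $1$, $m\gamma/2$ and $\frac12\min_{i\in S,\,s\le\tau}g^i[\bar f_s]$. Put $T=\lfloor\tau/\eta\rfloor$, which is at least $T_1$ for small $\eps$. Suppose that $T_2\ge T+1$. The weights outside $S$ then vanish on $[T_1,T+1]$, and the induction above, applied only to the scores in $S$, shows that $T$ is $\varrho$-admissible. By Lemma~\ref{lem:track}, $r_T^kg_T^k\ge r^k[\bar f_\tau]g^k[\bar f_\tau]-C\Gamma>0$. Hence $w_{T+1}^k>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of part 2(c)]
By (\ref{eq:sign}) and Lemma~\ref{lem:net}, the numbers
\[
G_{ij}=y_i^*y_j^v\big\langle\nabla f_{\theta_t}(x_i),\nabla f_{\widehat\theta_t}(x_j^v)\big\rangle
\]
lie in $[\gamma_0/2,C]$ at every time $t$. Since $\|f_{\widehat\theta_t}-f_t\|_Z\le C\eta$, and $a=|a|-2(-a)_+$ for every real $a$,
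\begin{equation}\label{eq:overshoot}
y_iy_i^*g_t^i\ge\sum_jG_{ij}\big(1-y_j^vf_t(x_j^v)\big)-C\eta\ge\frac{\gamma_0}2\|u_t^v\|_1-C_0(o_t+\eta)
\end{equation}
for a constant $C_0$. Take $\varrho=C_1\eps$, so that $\kappa\le\eps+1/C_1$. Choose $C_1$ large, and then $\eps$ and $\zeta$ small, so that $\varrho\le\min(1,m\gamma/2)$ and Lemma~\ref{lem:track} applies with error at most $\frac12$. Put $C_2=2(C_0+C_1)/\gamma_0$, and let $T_*$ be the first time at which $\|u_t^v\|_1\le C_2(o_t+\eps)$.

Suppose that $T<T_*$ is $\varrho$-admissible. By (\ref{eq:overshoot}), $g_T^i\ge\varrho$ for clean $i$ and $g_T^i\le-\varrho$ for noisy $i$. By (\ref{eq:sign}) and (\ref{eq:flow}), $y_i^*\bar f_s(x_i)\ge0$ for all $i$ and $s$. So a noisy sample has $r^i[\bar f_s]\ge1$, and hence $r_T^i\ge\frac12$. Its weight stays at zero, and $T+1$ is $\varrho$-admissible. By induction, $T_2\ge T_*$.
\end{proof}

\subsection{Post-Filtering Phase}
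This subsection does not use Assumption~\ref{as:nondeg}.

\begin{proof}[Proof of part 3(a)]
By Theorem~\ref{thm:lazy}, $\theta_t$ converges and $\sum_t\|v_t\|<\infty$. By (\ref{eq:w}),
\[
(w_{t+1}^i)^2-(w_t^i)^2\le2w_{t+1}^i|w_{t+1}^i-w_t^i|\le2\alpha\eta\,w_{t+1}^i|r_t^i||g_t^i|\le C\alpha|v_t^i| .
\]
A nonnegative sequence whose upward increments are summable converges. So $w_t$ converges, and so do $\widehat\theta_t$ and $g_t^i$. If $u_\infty^i\ne0$, then $\sum_tw_{t+1}^i|u_t^i|<\infty$ forces $\sum_tw_t^i<\infty$. If $r_\infty^ig_\infty^i>0$, then $u_\infty^i\ne0$, while (\ref{eq:w}) gives $w_t^i=1$ for all large $t$. This contradicts the summability just proved.
\end{proof}

\begin{proof}[Proof of parts 3(b) and 3(c)]
Fix $w\in[0,1]^n$. Put $E_t=\|w_t-w\|^2/(2\alpha)\in[0,n/(2\alpha)]$ and
\[
a_t^i=r_t^ig_t^i=\langle\nabla l_i(\theta_t),\nabla\Lv(\widehat\theta_t)\rangle .
\]
We use the standard inequality for projected gradient steps, as in \citet{zinkevich2003}. Since $w_{t+1}$ is the projection of $w_t+\alpha\eta a_t$ onto $[0,1]^n$,
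\[
\eta\langle a_t,w-w_{t+1}\rangle\le\frac1\alpha\langle w_{t+1}-w_t,w-w_{t+1}\rangle\le E_t-E_{t+1}.
\]
The left side equals $\langle\nabla\Lv(\widehat\theta_t),\theta_{t+1}-\widehat\theta_t(w)\rangle$. By Lemma~\ref{lem:net}, $\nabla\Lv$ is $C$-Lipschitz on $\mathcal B$. The segment from $\theta_t$ to $\theta_{t+1}$ has length at most $M\|v_t\|$ and lies within $C\eta$ of $\widehat\theta_t$. Therefore
\begin{equation}\label{eq:energy}
\Lv(\theta_{t+1})+E_{t+1}\le\Lv(\theta_t)+E_t+\big\langle\nabla\Lv(\widehat\theta_t),\widehat\theta_t(w)-\theta_t\big\rangle+C\eta\|v_t\| .
\end{equation}
For $w=0$ the inner product vanishes. Summing gives $\Lv(\theta_t)\le\Lv(\theta_s)+n/(2\alpha)+C\eta$, which is part~3(b).

For part~3(c), let $w$ be the indicator of the clean subset. Then $\widehat\theta_t(w)-\theta_t=-\eta\nabla\Lv(\theta_t)$, so the inner product in (\ref{eq:energy}) is at most
\[
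-\frac\eta2\|\nabla\Lv(\theta_t)\|^2+C\eta\|\widehat\theta_t-\theta_t\|^2 .
\]
The kernel matrix of the clean subset is a principal submatrix of $\bm K$. Hence $\|\nabla\Lv(\theta_t)\|^2\ge(\lambda-m\zeta)\|u_t^v\|^2\ge\lambda\Lv(\theta_t)$. For $t\ge1$,
\[
\|\widehat\theta_t-\theta_t\|\le M\eta\|W_tu_t\|\le M\big(\|v_{t-1}\|+\eta\|u_t-u_{t-1}\|\big)\le C\|v_{t-1}\| .
\]
So $\Phi_t=\Lv(\theta_t)+E_t$ satisfies
\[
\Phi_{t+1}\le\Phi_t-\frac{\eta\lambda}2\Lv(\theta_t)+\beta_t,\qquad\beta_t\ge0,\quad\sum_t\beta_t\le C\eta .
\]
Summing over $t$ gives $\sum_t\Lv(\theta_t)\le C/\eta$. Substituting $\Lv(\theta_t)\ge\Phi_t-n/(2\alpha)$ and iterating gives $\Phi_t\le(1-\eta\lambda/2)^t\Phi_0+n/(2\alpha)+C\eta$. Finally, $\Phi_0\le m/2+n/(2\alpha)$.
\end{proof}

\section{Proof of Propositions~\ref{prop:positive}--\ref{prop:surrogate}}
\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
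The case $\sigma\ge0$ is immediate. If $\|x\|=\|x'\|$, then $\Sigma^l(x,x)=\Sigma^l(x',x')=:q_l\ge1$. Let $a_{l,j}$ be the coefficients of $z\mapsto\sigma(\sqrt{q_l}\,z)$ in the orthonormal Hermite basis. Standard Gaussians with correlation $\rho$ satisfy $\mathbb E\,H_j(z)H_{j'}(z')=\rho^j\mathbf 1\{j=j'\}$; see \citet{daniely2016} for this use of the expansion. Therefore
\[
\Sigma^{l+1}(x,x')=1+\sum_{j\ge0}a_{l,j}^2\big(\Sigma^l(x,x')/q_l\big)^j .
\]
Since $\Sigma^1(x,x')\ge0$, induction gives $K(x,x')\ge1$.
\end{proof}

If $\sigma$ is non-constant, then $a_{l,j}\ne0$ for some $j\ge1$, so the last series is strictly increasing in $\Sigma^l(x,x')\in[0,q_l]$. This proves the properties of $k$ stated before Proposition~\ref{prop:mixture}.

\begin{proof}[Proof of Proposition~\ref{prop:mixture}]
Two independent copies of $\xi$ satisfy $\mathbb E\langle\xi,\xi'\rangle^2=1/(d-1)$. So the kernel matrix on $Z$ converges in probability to the matrix with entries $P$ for distinct same-class points, $Q$ for points of different classes, and $P+b$ on the diagonal, where $b=k(1)-P>0$. This matrix is positive definite, and for it $g^i[0]=y_iy_i^*\,m(P-Q)/2$. Near it, the hinge flow depends continuously on the kernel, uniformly over $s\in[0,\infty]$. This follows from Gr\"onwall's inequality on bounded intervals and from (\ref{eq:tail}) afterwards. All claims are strict inequalities, so it suffices to prove them for the limiting matrix.

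Assume $n_+\ge n_-$. By symmetry, the clean training samples of class $\pm$ share a margin deficit $\rho_\pm(s)$. While these deficits are positive, they solve
\[
\dot\rho_\pm=-(Pn_\pm+b)\rho_\pm+Qn_\mp\rho_\mp,\qquad\rho_\pm(0)=1 .
\]
Since $Q>0$, they stay positive at all finite times. The ratio $\chi=\rho_-/\rho_+$ starts at $1$ and solves
\[
\dot\chi=Qn_++P(n_+-n_-)\chi-Qn_-\chi^2 .
\]
At $\chi=1$ the right side is $(P+Q)(n_+-n_-)\ge0$. At $\chi=P/Q$ it is $\big((P^2+Q^2)n_+-2P^2n_-\big)/Q$, which is negative by (\ref{eq:balance}). Hence $\chi(s)\in[1,\chi_*]$ for all $s$, for some $\chi_*<P/Q$.

Let $I_\pm(s)=\int_0^s\rho_\pm$, so that $I_+\le I_-\le\chi_*I_+$. A point of true class $\pm$ that is not a clean training sample has true margin
\[
z_\pm=\pm\bar f_s(x)=Pn_\pm I_\pm-Qn_\mp I_\mp .
\]
A clean training sample has margin $z_\pm+bI_\pm=1-\rho_\pm$. By (\ref{eq:balance}), $n_+/n_-<P/Q$. So for $s\in(0,\infty]$ the ratio $n_-I_-/(n_+I_+)$ lies in $[n_-/n_+,\chi_*]\subset(Q/P,P/Q)$, and $z_\pm>0$. This proves the claim about $\bar f_\infty$. It also shows that $r^i[\bar f_s]\ge1$ for noisy $i$.

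The numbers $1-z_\pm=\rho_\pm+bI_\pm$ are positive on $[0,\infty]$, and $(1-z_-)/(1-z_+)\in[1,\chi_*]$. So for a training input of true class $\pm$,
\[
y_iy_i^*\,g^i[\bar f_s]=\frac m2\big(P(1-z_\pm)-Q(1-z_\mp)\big)>0\qquad(s\in[0,\infty]).
\]
Thus $\mu>0$ on $[0,\infty]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:surrogate}]
Theorem~\ref{thm:lazy} applies to any weights, so $\theta_t$ stays in $\mathcal B$ and converges. At every step, the direction in (\ref{eq:surrogate}) is within $m\zeta\le m\gamma/2$ of $g^i[0]$. As in Appendix~\ref{app:early}, this gives $w_t^i=\mathbf 1\{i\in S\}$ for all $t\ge T_1$. Since $v_t\to0$, we have $f_\infty(X_S)=Y_S$. Put $a=-\sum_tv_t$. Then $\|a^{S^c}\|\le C\eta T_1\le C\eps$, and (\ref{eq:step}) gives $\|f_\infty-K(\cdot,X_S)a^S\|_Z\le C(\eps+\zeta)$. Evaluating on $X_S$ shows that $\|a^S-\bm K_{SS}^{-1}Y_S\|\le C(\eps+\zeta)$.
\end{proof}

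\section{Proof of Propositions~\ref{prop:ex1} and~\ref{prop:ex2}}
\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:ex1}]
First take $\sigma(z)=z$, so that $K(x,x')=2+\langle x,x'\rangle/2$. Let
\[
x_1=(0,0),\qquad x_2=(\tfrac12,0),\qquad x_3=(\tfrac45,\tfrac35),\qquad Y=(1,1,-1),
\]
and let samples $1$ and $2$ form the clean subset. The inputs are affinely independent, so $\lambda>0$. Also $S=\{1,2\}$. Write $r^i,g^i$ for the values along the hinge flow. Then
\[
\dot r^1=-2r^1_+-2r^2_+,\qquad\dot r^2=-2r^1_+-\tfrac{17}8r^2_+,\qquad r^3\ge1,
\]
and
\[
g^1=2r^1+2r^2,\qquad g^2=2r^1+\tfrac{17}8r^2,\qquad-g^3=2r^1+\tfrac{11}5r^2 .
\]
We have $r^1(s)-r^2(s)=\frac18\int_0^sr^2_+>0$ for $s>0$. Hence $\dot r^1\ge-4r^1_+$, so $r^1$ stays positive, and $r^1$ and $r^2$ strictly decrease. By (\ref{eq:tail}), $r^1\to0$, so $r^2$ has a negative limit. Therefore $-g^3$ decreases strictly and changes sign at a finite time $\tau_*>0$.

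On $[0,\tau_*]$ we have $g^1,g^2>0$. This is clear where $r^2\ge0$, and elsewhere $g^1>g^2>-g^3\ge0$. So for small $\iota>0$, part~2(a) of Theorem~\ref{thm:main} applies with $\tau=\tau_*-\iota$, and part~2(b) applies with $\tau=\tau_*+\iota$. Thus $|\eta T_2-\tau_*|\le\iota$. By part~2(a) and (\ref{eq:basic}), for $t\le T_2$,
\[
r_t^1\ge r^1(\tau_*)-C\iota-o(1),
\]
where $C$ does not depend on $\iota$, and $o(1)$ vanishes with $\eps$ and $\zeta$. Taking $\iota$ small proves the claim. For fixed $\iota$ we used only strict inequalities for the flow on a compact time interval. So the same conclusion holds for the nonlinear activation $z+a\sin z$ with $a$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex2}]
Let $\ell$ be a large constant, $\omega=e^{\ell^2}$ and $\sigma(z)=\sqrt2\,\omega\cos(\omega z)$. A centered Gaussian $z$ satisfies $\mathbb E\cos z=e^{-\operatorname{Var}(z)/2}$. Hence
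\[
K(x,x')=1+\omega^2e^{-\omega^2\|x-x'\|^2/4}+\omega^2e^{-\omega^2(2+\|x+x'\|^2/4)} .
\]
In the coordinates $x=2p/\omega$, this reads $\omega^{-2}K=e^{-\|p-p'\|^2}+O(e^{-2\ell^2})$. Define $a,b>0$ by $e^{-a^2}=\frac34$ and $e^{-b^2}=\frac12$, and take
\[
p_1=(a,0),\quad p_2=(-a,0),\quad p_3=(0,-\ell),\qquad p_1^v=(0,0),\quad p_2^v=(0,b).
\]
The observed labels are $Y=(1,1,-1)$, and both clean-subset labels are $+1$. Since $K\ge1$, condition (\ref{eq:sign}) holds and $S=\{1,2\}$. As $\ell\to\infty$,
\[
\omega^{-2}\bm K\longrightarrow\begin{pmatrix}1&\frac{81}{256}&0\\[2pt] \frac{81}{256}&1&0\\ 0&0&1\end{pmatrix}.
\]
So $\lambda>0$ and $\Lambda/\lambda\le2$ for large $\ell$. Part~2(a) of Theorem~\ref{thm:main} gives $T_2\ge c/\eta$.

Below, $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in $t\le\infty$, by choosing first $\ell$ large and then $\eps$ and $\zeta$ small. By (\ref{eq:ustep}) and the nonexpansiveness in Lemma~\ref{lem:length}, $\|u_t\|\le\sqrt{3\Lambda/\lambda}+o(1)\le3$. Put $z_t=f_t(x_1^v)$. The second bound in (\ref{eq:approx}) gives
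\begin{equation}\label{eq:ex2}
z_t=\frac{384}{337}\cdot\frac{f_t(x_1)+f_t(x_2)}2+o(1),\qquad f_t(x_2^v)=\frac{z_t}2+o(1).
\end{equation}
Since $\max(|1-z|,|1-z/2|)\ge\frac13$ for all real $z$, we obtain $\|u_t^v\|_\infty\ge\frac14$ for all $t$.

For $i=1,2$, the first bound in (\ref{eq:approx}) gives
\[
\omega^{-2}g_\infty^i=\tfrac34(1-z_\infty)+\tfrac38\big(1-\tfrac12z_\infty\big)+o(1)=\tfrac{15}{16}\big(\tfrac65-z_\infty\big)+o(1).
\]
Because $e^{-(\ell+b)^2}$ and $e^{-2\ell^2}$ are $o(e^{-\ell^2})$, it also gives
\[
\omega^{-2}e^{\ell^2}g_\infty^3=z_\infty-1+o(1).
\]
Suppose that $z_\infty<1.1$. Then $g_\infty^1,g_\infty^2>0$, and part~3(a) gives $f_\infty(x_1),f_\infty(x_2)\ge1$. By (\ref{eq:ex2}), $z_\infty\ge\frac{384}{337}-o(1)>1.1$, a contradiction. Hence $z_\infty\ge1.1$ and $g_\infty^3>0$. Part~3(a) now gives $r_\infty^3\le0$, that is, $y_3f_\infty(x_3)\ge1$.

For the two-class version, add a copy of the five points translated by $(10\ell,0)$, with all labels reversed. The entries of $\omega^{-2}K$ between the two copies are $O(e^{-2\ell^2})$. So $S$ is again the set of clean samples, and the estimates above hold for each copy, with signs reversed in the second.
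\end{proof}

\end{document}
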